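# The Cost of Product Witnesses in Testing Joint Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint distribution discrepancy in the test of Solera and Palazzi [1] is written in two ways: as a supremum over product functions $f(x)g(y)$, and as the norm of a tensor embedding. The two are not equal, and we determine how far a test based on the supremum can be improved. On an $a\times b$ alphabet with $a\le b$ and $m\gtrsim(ab)^{7/2}$ samples, the best squared $L^2$ separation from the uniform law, over all kernels and all valid critical values, is of order $a^{5/6}b^{1/2}/m$. The tensor norm reaches the minimax order $(ab)^{1/2}/m$. The loss of $a^{1/3}$ comes from the Tracy–Widom scale. For smooth densities and a class of translation-invariant kernels, it changes the exponent of the testing rate.

## 1 Introduction

A dataset shift may change the dependence between an input $X$ and a target $Y$ while leaving both marginals intact. Detecting it requires a comparison of joint distributions. Solera and Palazzi [1] give a distribution-free test for this purpose, based on the *Joint Distribution Discrepancy* (JDD) of Long *et al.* [2] and modelled on the test of Gretton *et al.* [3]. Their definition and proof use a supremum over product witnesses, while their closed formula computes a tensor norm. We ask how small a shift the supremum can detect when its kernels and critical value are chosen as well as possible.

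For the tensor norm, which is a maximum mean discrepancy, this question is well understood. A fixed kernel can be suboptimal, but rescaling or regularising it restores the minimax rate [4, 5, 6, 7]. We show that no choice of kernels does the same for the supremum.

The supremum is a largest singular value, like the constrained covariance of Gretton *et al.* [8] and Roy's largest root. The power of the latter has been studied against low-rank alternatives [9, 10], and Tracy–Widom limits are known for covariances satisfying regularity conditions [11, 12]. A lower bound over all kernels cannot assume such conditions, so we prove an anti-concentration inequality that needs none. To our knowledge, the resulting testing rates are new.

## 2 Preliminaries

Let $k_\phi,k_\psi$ be positive semidefinite kernels on $\mathcal X,\mathcal Y$, with feature maps $\phi,\psi$ and RKHS unit balls $\mathcal F_\phi,\mathcal F_\psi$. The kernels may take negative values.

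**Definition 1 (The two forms of JDD).** For distributions $p,q$ on $\mathcal X\times\mathcal Y$,
$$J_{\rm op}=\sup_{f\in\mathcal F_\phi,\ g\in\mathcal F_\psi}\big(\mathbf E_p[f(x)g(y)]-\mathbf E_q[f(x)g(y)]\big),\qquad J_{\rm HS}=\big\|\mathbf E_p[\phi\otimes\psi]-\mathbf E_q[\phi\otimes\psi]\big\|.$$

These are identified in [1, Eq. (2)], but they are the operator norm and the Hilbert–Schmidt norm of one operator. For the identity kernels $\mathbf 1\{x=x'\}$, $\mathbf 1\{y=y'\}$ and point masses at $(1,1)$ and $(2,2)$, they equal $1$ and $\sqrt2$.

We observe independent i.i.d. samples $z_1,\dots,z_m\sim p$ and $z_1',\dots,z_m'\sim q$, where $z=(x,y)$. The plug-in statistics are $\hat J_{\rm op}$ and $\hat J_{\rm HS}$. Throughout, $p$ is the uniform law $u$ and $q=(1+h)u$. The size of the shift is $\|h\|_2$, the norm of $h$ in $L^2(u)$.

**Definition 2 (Calibrated test).** A calibrated test of level $\alpha$ rejects when $\hat J>t$, where $t$ is one of the following.

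* Any number such that $\Pr(\hat J>t)\le\alpha$ when $p=q=u$.
* The $(1-\alpha)$-quantile of $\hat J$, given the data, when each pair $z_l,z_l'$ is exchanged independently with probability $1/2$. We call this the *swap test*.

The first option includes every valid distribution-free critical value, as well as the exact null quantile. The swap test has level $\alpha$ under every null, by exchangeability.

## 3 The lower bound

We start with finite alphabets. The lower bound also applies to kernels on general spaces, by restricting them to a grid.

**Theorem 1.** Fix $\alpha,\delta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\delta$, with the following property. Let $|\mathcal X|=a$ and $|\mathcal Y|=b$, with $2\le a\le b$ and $m\ge C(ab)^{7/2}$. Put
$$\rho^2=\frac{a^{5/6}b^{1/2}}{m}.$$

1. For every pair of kernels and every calibrated test based on $\hat J_{\rm op}$, there is a $q$ with uniform marginals and $\|h\|_2\ge c\rho$ against which the power is at most $\alpha+\delta$.
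2. With the identity kernels, the swap test based on $\hat J_{\rm op}$ has power at least $1-\delta$ whenever $\|h\|_2\ge C\rho$.
3. With the same kernels, the swap test based on $\hat J_{\rm HS}$ has power at least $1-\delta$ whenever $\|h\|_2^2\ge C(ab)^{1/2}/m$.

Part 3 is the classical minimax order [13, 14] and is included for comparison.

Next let $\mathcal X,\mathcal Y$ be tori of dimensions $d_1\le d_2$, and let $d=d_1+d_2$. Write $\mathcal S_s$ for the Sobolev ball $\sum_{j\in\mathbb Z^d}(1+|j|^2)^s|\hat h(j)|^2\le1$. For continuous translation-invariant kernels, let $\omega$ be the largest product $\hat k_\phi(j)\hat k_\psi(l)$ with $(j,l)\ne(0,0)$. We say that the pair has *effective rank at most $n$* if there are symmetric frequency sets $F,F'$, both containing $0$, such that
$$|F||F'|\le n,\qquad \sum_{(j,l)\notin F\times F'}\hat k_\phi(j)\hat k_\psi(l)\le\frac{\omega}{m}.$$

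**Theorem 2.** Fix $\alpha,\delta\in(0,1)$, $d_1\le d_2$ and $s\ge2d$. Put
$$\kappa=\frac d2+\frac{d_1}3,\qquad \rho_m=m^{-s/(2s+\kappa)}.$$
There are $c,C>0$ such that the following hold for all large $m$.

1. For every translation-invariant pair of effective rank at most $m^{1/4}$ and every calibrated test based on $\hat J_{\rm op}$, there is a $q$ with uniform marginals, $h\in\mathcal S_s$ and $\|h\|_2\ge c\rho_m$ against which the power is at most $\alpha+\delta$.
2. For a pair of Dirichlet kernels in this class, the swap test based on $\hat J_{\rm op}$ has power at least $1-\delta$ whenever $h\in\mathcal S_s$ and $\|h\|_2\ge C\rho_m$.
3. Part 2 holds for $\hat J_{\rm HS}$ with $\kappa$ replaced by the minimax value $d/2$.

The exponents arise as follows. Under the null, $\hat J_{\rm op}$ behaves like $\|AGB\|$, where $G$ is an $a\times b$ Gaussian matrix and $A,B$ encode the kernels. A random shift with $m\|h\|_2^2\asymp\tau ab$ multiplies the variance of $G$ by $1+\tau$. We prove that, whatever $A$ and $B$ are, the relative fluctuations of $\|AGB\|$ are at least of order $a^{-1/6}b^{-1/2}$. A smaller $\tau$ therefore goes unnoticed.

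## 4 Examples

**The critical value of [1].** For kernels bounded by $K$, this value is at least $4K/\sqrt m$. Let $n=ab$ and $m\ge n^2$. The integral operator of $k_\phi k_\psi$ on $L^2(u)$ has trace at most $K^2$. Hence some mean-zero $h$ with $\|h\|_2^2=(n-1)/m$ has $J_{\rm HS}\le K/\sqrt m$. It defines a distribution, since $\|h\|_\infty\le\sqrt n\|h\|_2\le1$.

The empirical difference of embeddings has mean squared error at most $2K^2/m$. By Chebyshev's inequality, the test has power at most $2/9$ with either form of JDD. For square alphabets and large $m$, this gives the following comparison.

| Test, with its best kernels | Order of $m\lVert h\rVert_2^2$ needed |
|---|---|
| Either form, critical value of [1] | at least $a^2$ |
| Supremum, best calibration | $a^{4/3}$ |
| Tensor norm, best calibration | $a$ |

**RBF kernels.** The periodic version of the kernel used in [1] has Fourier coefficients proportional to $\exp(-\pi^2\sigma^2|j|^2)$. Keeping the frequencies $|j|\le C\sqrt{\log m}/\sigma$ shows that Theorem 2(1) covers all bandwidths $\sigma_\phi,\sigma_\psi\le1$ with
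$$\sigma_\phi^{d_1}\sigma_\psi^{d_2}\ge m^{-1/4}(\log m)^d.$$
This includes fixed bandwidths and the usual tuning $\sigma=m^{-2/(4s+d)}$. For scalar $X,Y$ and $s=4$, none of these choices lets the supremum beat the rate $m^{-3/7}$, whereas the minimax rate is $m^{-4/9}$.

## 5 Limitations and conclusions

The two expressions for JDD give tests with different optimal rates, and the tensor norm is the better one in the worst case. The lower bounds concern one pair of kernels, chosen before seeing the data. The power guarantees are for uniform $p$.

The conditions on sample size, effective rank and smoothness come from the normal approximation. The Gaussian bounds in the appendices hold in all dimensions, but we have not determined the rates for sparsely sampled alphabets or for kernels of larger effective rank.

## 6 Appendices

### 6.1 Preliminaries to the proofs

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The matrix $G$ has independent standard Gaussian entries and, unless stated otherwise, is $a\times b$ with $a\le b$. Put
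$$\gamma=\gamma(a,b)=a^{1/6}b^{1/2},\qquad\text{so that}\qquad ab/\gamma=a^{5/6}b^{1/2}.$$
Constants may change from line to line. We use the following known facts.

* **Anderson [15].** The centred Gaussian measure of a symmetric convex set does not increase when the covariance increases.
* **Prékopa [16].** Marginals of log-concave functions are log-concave.
* **Gaussian comparison.** By Pinsker's inequality, the total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2\|\Sigma-I\|_F$.
* **Bentkus's theorem, in the form of Raič [17, Theorem 1.1].** Let $\xi_l\in\mathbb R^n$ be independent and centred, with covariances summing to $I$. On convex sets, the law of $\sum\xi_l$ differs from $N(0,I)$ by at most $(42n^{1/4}+16)\sum\mathbf E|\xi_l|^3$.
* **Ledoux and Rider [18, Theorem 2].** For $1\le x\le\gamma$, the probability that $\big|\|G\|^2/(\sqrt a+\sqrt b)^2-1\big|\ge x/\gamma$ is at most $Ce^{-x/C}$.

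For each $x$, only finitely many pairs $(a,b)$ have $\gamma<x$. The last fact therefore gives, uniformly in $a\le b$,
$$\|G\|^2=(\sqrt a+\sqrt b)^2+O_P(b/\gamma).\tag{1}$$

Our main tool says that no weighting of rows and columns improves on this relative concentration.

**Theorem 3.** Let $A,B$ be nonzero square matrices and $L=\log\|AGB\|^2$. For every bounded $\chi$ with bounded continuous derivative,
$$|\mathbf E\chi'(L)|\le C\gamma\,\big(\mathbf E\chi(L)^2\big)^{1/2},\tag{2}$$
where $C$ is universal. That is, $L$ has Fisher information at most $C^2\gamma^2$. In particular, $\Pr(L\in I)\le C\gamma|I|$ for every interval $I$.

*Proof.* The last claim follows by letting $\chi$ approximate a function that rises linearly from $0$ to $1$ across $I$. Inequality (2) is preserved under mixtures and weak limits, so we may assume that $A$ and $B$ are invertible.

**Step 1: reduction to $B=I$.** We use Gelfand's transposition argument. Call a random square matrix *bi-invariant* if its law is unchanged by orthogonal multiplication on either side. Such a matrix has the same law as its transpose. If $M_1,M_2$ are independent and bi-invariant, their product is bi-invariant, so
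$$M_1M_2\overset d=M_2^\top M_1^\top\overset d=M_2M_1.$$

Write $G\overset d=MV$, where $M$ is bi-invariant of size $a\times a$, and $V$ is independent of $M$ and uniform among $a\times b$ matrices with orthonormal rows. Put $R=O_1(VBB^\top V^\top)^{1/2}O_2$, with independent Haar orthogonal matrices $O_1,O_2$. Then
$$\|AGB\|\overset d=\|AMR\|\overset d=\|ARM\|\overset d=\|ARG'\|,$$
where $G'$ is a copy of $G$ independent of $R$. Conditioning on $R$ reduces the claim to $B=I$.

**Step 2: integration by parts.** Let $\Sigma=AA^\top$ and $\nu=(b-a+1)/2$. By [19, Theorem 3.2.18], the eigenvalues $\lambda_1>\dots>\lambda_a>0$ of $AGG^\top A^\top$ have density
$$\pi(\lambda)\propto e^{H(\lambda)}\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{\nu-1},\qquad H(\lambda)=\log\int_{O(a)}e^{-\frac12\operatorname{tr}(\Sigma^{-1}O\operatorname{diag}(\lambda)O^\top)}\,dO.$$
The function $H$ is symmetric. As the log-Laplace transform of a compactly supported measure, it is convex and has bounded first and second derivatives. Symmetry and convexity give $\partial_1H\ge\partial_iH$ whenever $\lambda_1\ge\lambda_i$.

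For a vector field $V$, put $\mathcal DV=\operatorname{div}V+V\cdot\nabla\log\pi$. Every field below has the form $V_i=\lambda_iv_i$, with $v_i$ and $\lambda_1\partial_jv_i$ bounded by a polynomial in $\lambda_1$. For such fields,
$$\mathbf E\,\mathcal DV=0.\tag{3}$$
There are no boundary terms, because $\pi$ vanishes where two eigenvalues meet, $\pi V_a$ contains the factor $\lambda_a^\nu$, and $\pi$ decays exponentially. Identities of this kind are known as loop equations [20].

**Step 3: few eigenvalues lie near the top.** Set
$$\eta=1/\gamma\le1,\qquad \zeta=1+\eta,\qquad y_i=\lambda_i/\lambda_1,\qquad r_i=(\zeta-y_i)^{-1}\le1/\eta.$$
In this step all sums run over indices at least $2$. Define
$$R_0=\sum(1-y_i)^{-1},\qquad R_1=\sum r_i,\qquad R_2=\sum r_i^2,\qquad Q=\eta^2R_2.$$
Since $(1-y_i)^{-1}=r_i/(1-\eta r_i)$, we have $R_0\ge R_1+\eta R_2$. We claim that $\mathbf EQ^2\le C$.

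Let $g$ be smooth and nondecreasing on $[0,1]$, with $g(0)=0$. Write $g_i=g(y_i)$ and $U=\sum g_i$. Take $V_1=\lambda_1U$ and $V_i=-\lambda_1g_i$ for $i\ge2$. Then $V\cdot\nabla H\ge0$, and
$$\mathcal DV-V\cdot\nabla H=U-\sum(1+y_i)g'(y_i)+\sum\frac{U+g_i}{1-y_i}-\sum_{i<j}g[y_i,y_j]-(\nu-1)\sum g_i\frac{1-y_i}{y_i}.$$
Here $g[\cdot,\cdot]$ is the divided difference, equal to $g'$ on the diagonal. Apply (3), drop nonnegative terms and use $\nu\le b$ to obtain
$$\mathbf E\Big[UR_0-\frac12\sum_{i,j}g[y_i,y_j]\Big]\le\mathbf E\Big[\frac32\sum g'(y_i)+b\sum g_i\frac{1-y_i}{y_i}\Big].\tag{4}$$

First take $g(y)=y/(\zeta-y)$. Then $g_i=\zeta r_i-1$ and $g[y_i,y_j]=\zeta r_ir_j$. The left integrand in (4) is at least $\zeta R_1^2/2-aR_1$, and the right one is at most $3\zeta R_1/(2\eta)+ab$. Both $a$ and $1/\eta$ are at most $\sqrt{ab}$, so
$$\mathbf ER_1^2\le5\sqrt{ab}\,\mathbf ER_1+2ab,\qquad\text{and hence}\qquad\mathbf ER_1^2\le36ab.$$

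Now take $g(y)=y/(\zeta-y)^2$. Then $U=\zeta R_2-R_1\ge0$ and $\frac12\sum_{i,j}g[y_i,y_j]=\zeta R_1R_2-R_1^2/2$. Using $R_0\ge R_1+\eta R_2$ and $\eta R_2\le R_1$, the left integrand is at least
$$\zeta\eta R_2^2-\tfrac12R_1^2-\eta R_1R_2\ \ge\ \eta R_2^2-\tfrac32R_1^2.$$
The right integrand is at most $6R_2/\eta+bR_1$. Multiplying by $\eta^3=a^{-1/2}b^{-3/2}$ gives
$$\mathbf EQ^2\le6\,\mathbf EQ+\eta^3\big(54ab+6b\sqrt{ab}\big)\le6\,\mathbf EQ+60.$$
This proves the claim.

**Step 4: moving the top eigenvalue.** Take $W_i=\eta\lambda_ir_i$ for $1\le i\le a$, so that $W_1=\lambda_1$. Put $\xi=\mathcal DW$. We have
$$\frac{W_i-W_j}{\lambda_i-\lambda_j}=\eta\zeta r_ir_j,$$
so $\xi$ has no singularity where eigenvalues meet. Applying (3) to $\chi(\log\lambda_1)W$ gives $\mathbf E\chi'(L)=-\mathbf E[\chi(L)\xi]$. It remains to show that $\mathbf E\xi^2\le C\gamma^2$.

Applying (3) to $\xi W$ gives $\mathbf E\xi^2=-\mathbf E[W\cdot\nabla\xi]$. If $W'$ denotes the Jacobian of $W$, then
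$$\mathcal D(W'W)=W\cdot\nabla\xi+\operatorname{tr}(W'^2)-W^\top(\nabla^2\log\pi)W.$$
By (3) and the convexity of $H$,
$$\mathbf E\xi^2\le\mathbf E\Big[\operatorname{tr}(W'^2)+\sum_{1\le i<j\le a}(\eta\zeta r_ir_j)^2+b\sum_{i=1}^a\eta^2r_i^2\Big].$$
The matrix $W'$ is triangular, with diagonal entries $1$ and $\eta\zeta r_i^2$ for $i\ge2$. Also $\sum_{i=1}^a\eta^2r_i^2=1+Q$ and $b\le\gamma^2$. The three terms are therefore at most $1+4\gamma^2Q$, $2\gamma^2(1+Q)^2$ and $\gamma^2(1+Q)$. Step 3 completes the proof. ∎

### 6.2 The lower bound for Gaussian matrices

We first extend Theorem 3 to a change of variance in one block.

**Lemma 1.** Let $M$ be a random matrix of any finite size. Suppose that its rows in a set $S$ of size $a$ form a standard Gaussian matrix, independent of the other rows. Let $P$ be an orthogonal projection of rank $b\ge a$. Obtain $M^\tau$ by multiplying the rows in $S$ on the right by $(I+\tau P)^{1/2}$. For diagonal $A$, square $B$ and $t,\tau\ge0$,
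$$\Pr(\|AM^\tau B\|\le t)\ge\Pr(\|AMB\|\le t)-C\tau\gamma(a,b).$$

*Proof.* By scaling and a limit, it suffices to treat the events $\{\|\cdot\|<1\}$. Condition on the rows outside $S$, and put
$$E=I-B^\top M_{S^c}^\top A_{S^c}^2M_{S^c}B.$$
If $E$ is not positive definite, both events are empty. Otherwise, $\|AMB\|<1$ is equivalent to $\|A_SM_SB'\|<1$ with $B'=BE^{-1/2}$, and likewise for $M^\tau$. These norms have no atom at $1$, so by continuity we may assume that $B'$ is invertible.

Let $\mu_j(\tau)$ be the ordered eigenvalues of $B'^\top(I+\tau P)B'$, and write $\mu_j(\tau)=\mu_j(0)e^{x_j}$. By rotation invariance, the two conditional probabilities are $\Psi(0)$ and $\Psi(x)$, where
$$\Psi(x)=\Pr\Big(\big\|A_SM_S\operatorname{diag}\big(\sqrt{\mu_j(0)e^{x_j}}\big)\big\|<1\Big).$$
Put $\ell=\log(1+\tau)$. Monotonicity of eigenvalues gives $0\le x_j\le\ell$, and taking determinants gives $\sum x_j=b\ell$. Hence $x=\sum_k\ell_k\mathbf 1_{J_k}$ for some sets $J_k$ of size $b$ and weights $\ell_k\ge0$ with sum $\ell$.

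Add these vectors one at a time. At step $k$, condition on the columns outside $J_k$. As above, the event is either empty or of the form $\|A''GB''\|<1$, with $G$ of size $a\times b$. The step adds $\ell_k$ to $\log\|A''GB''\|^2$. By Theorem 3, it lowers $\Psi$ by at most $C\gamma\ell_k$. Summing over $k$ proves the lemma. ∎

The difference of two empirical distributions has total mass zero, so its Gaussian limit lies in a hyperplane. The next lemma lets us remove some rows from this constraint. Fix a unit vector $w\in\mathbb R^b$. For a unit vector $v\in\mathbb R^a$, put
$$G^v=G-(v^\top Gw)\,vw^\top.$$

**Lemma 2.** Partition the rows into $I_1,I_2,S$. Suppose that the restrictions of $v$ to these sets have norms $\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3$, with $\varepsilon_3\le\beta\varepsilon_2$. Let $v'$ be obtained by setting the coordinates of $v$ in $S$ to zero and normalising. For diagonal $A$ and any $B,t$,
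$$\big|\Pr(\|AG^vB\|\le t)-\Pr(\|AG^{v'}B\|\le t)\big|\le C\beta.$$

*Proof.* We may assume $\varepsilon_3>0$. Let $v^{(1)},v^{(2)},v^{(3)}$ be the normalised restrictions of $v$, and let $x_k=v^{(k)\top}Gw$. Define
$$\varphi(x)=\Pr(\|AGB\|\le t\mid x_1,x_2,x_3).$$
This function is log-concave by Prékopa's theorem. It is even in each coordinate, since changing the sign of a block of rows preserves the norm. It is therefore nonincreasing in each $|x_k|$.

Put $r=\varepsilon_2/\varepsilon_1$ and $\theta=\varepsilon_3x_3/\varepsilon_2$. The two probabilities are
$$\mathbf E\,\varphi\big(r(x_2+\theta),x_2,x_3\big)\qquad\text{and}\qquad\mathbf E'\varphi(rx_2,x_2,x_3).$$
Under $\mathbf E$ and $\mathbf E'$, the pair $(x_2,x_3)$ is centred Gaussian, with respective covariances
$$\begin{pmatrix}1-\varepsilon_2^2&-\varepsilon_2\varepsilon_3\\-\varepsilon_2\varepsilon_3&1-\varepsilon_3^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\varepsilon_2^2/(1-\varepsilon_3^2)&0\\0&1\end{pmatrix}.$$
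Both matrices are at least $I/3$, and they differ by $O(\varepsilon_3)$. Replacing $\mathbf E$ by $\mathbf E'$ thus costs $O(\beta)$.

Fix $x_3$ and put $g(y)=\varphi(ry,y,x_3)$. By monotonicity, the first integrand lies between $g(x_2)$ and $g(x_2+\theta)$. The function $g$ has total variation at most $2$, so
$$\int|g(y+\theta)-g(y)|\,dy\le2|\theta|.$$
Under $\mathbf E'$, the variable $x_2$ is independent of $x_3$ and has density at most $1$. The remaining difference is at most $2\mathbf E'|\theta|\le2\beta$. ∎

From now on, $Z$ denotes a standard Gaussian matrix with its upper left entry, the *corner*, set to zero.

**Proposition 1.** For each $\delta>0$ there are $c,C>0$ with the following property. For all $2\le a\le b$, all positive semidefinite $A,B$ and all $t\ge0$, there is an $a\times b$ matrix $\Theta$ with zero first row and column such that
$$c\,ab/\gamma\le\|\Theta\|_F^2\le C\,ab/\gamma,\qquad \Pr(\|A(\Theta+Z)B\|\le t)\ge\Pr(\|AZB\|\le t)-\delta.$$

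*Proof.* We have $Z=G^v$, where $v,w$ are the first coordinate vectors. Change the row basis so that $A$ is diagonal and $|v_1|\ge\dots\ge|v_a|$. We need $\Theta\in v^\perp\otimes w^\perp$.

Let $\theta\le1/8$ and $c_0\le1$ be small positive constants, and put $\tau=c_0/\gamma$. We find a subspace $\mathcal V\subset v^\perp\otimes w^\perp$ of dimension at least $c(\theta)ab$ such that an independent standard Gaussian $\Gamma$ on $\mathcal V$ satisfies
$$\Pr(\|A(Z+\sqrt\tau\,\Gamma)B\|\le t)\ge\Pr(\|AZB\|\le t)-\delta/2.\tag{5}$$

Suppose first that $a\ge2/\theta$. Let $S$ consist of the last $\lfloor\theta a\rfloor$ rows, and let $I_1,I_2$ be the odd and the even rows outside $S$. Since $|I_2|\ge a/4$, Lemma 2 applies to $v$ with $\beta=2\sqrt\theta$. Take
$$\mathcal V=(\mathbb R^S\cap v^\perp)\otimes w^\perp.$$
Let $D$ be the diagonal matrix that multiplies the rows in $S$ by $\sqrt{1+\tau}$, and put $\tilde v=Dv/|Dv|$. Lemma 2 also applies to $\tilde v$, with $\beta=\sqrt{8\theta}$ and the same $v'$.

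Both $Z+\sqrt\tau\,\Gamma$ and $DG^{\tilde v}$ are supported on the hyperplane $v^\top Mw=0$. Their densities there are proportional to
$$\exp\Big(-\frac12\|M\|_F^2+\frac{\tau}{2(1+\tau)}\|\Pi M\|_F^2\Big),$$
where $\Pi$ projects onto $\mathcal V$ in the first case and onto all rows in $S$ in the second. The second law therefore has the larger covariance. Apply in turn Anderson's inequality, Lemma 2, Lemma 1 with $P=I$, and Lemma 2 again:
$$\begin{aligned}\Pr(\|A(Z+\sqrt\tau\,\Gamma)B\|\le t)&\ge\Pr(\|ADG^{\tilde v}B\|\le t)\\&\ge\Pr(\|ADG^{v'}B\|\le t)-C\sqrt\theta\\&\ge\Pr(\|AG^{v'}B\|\le t)-C\sqrt\theta-Cc_0\\&\ge\Pr(\|AZB\|\le t)-2C\sqrt\theta-Cc_0.\end{aligned}$$
Lemma 1 applies because $v'$ vanishes on $S$. For small $\theta$ and $c_0$, this gives (5).

If $a<2/\theta$, take $\mathcal V=v^\perp\otimes w^\perp$. The two laws in (5) are within total variation distance $2\tau\sqrt{ab}=2c_0a^{1/3}$. So (5) holds after decreasing $c_0$.

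Finally, with probability at least $1-\delta/2$, the ratio $\|\Gamma\|_F^2/\dim\mathcal V$ lies between two positive constants depending only on $\delta$. Averaging over this event in (5) yields a suitable value $\Theta$ of $\sqrt\tau\,\Gamma$. ∎

### 6.3 The upper bound for Gaussian matrices

We must show that every signal of large enough Frobenius norm, whatever its rank, moves the top singular value. We use monotonicity of gaps, an idea that Aggarwal and Huang [21] develop for non-intersecting Brownian bridges.

**Lemma 3.** Let $a<b$ and $\Lambda(M)=\|M\|^2-\|M\|_F^2/a$. For every $\Theta$, the variable $\Lambda(\Theta+G)$ stochastically dominates $\Lambda(G)$.

*Proof.* Start an $a\times b$ matrix Brownian motion at a matrix with distinct positive singular values. By Bru [22], the singular values $\sigma_1>\dots>\sigma_a$ stay distinct and positive, and they solve
$$d\sigma_i=d\beta_i+\frac12\Big[\frac{b-a}{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big)\Big]dt$$
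with independent Brownian motions $\beta_i$. Put $\Delta_i=\sigma_i-\sigma_{i+1}$ for $i<a$, and $\Delta_a=\sigma_a$. For $i<a$, the drift of $\Delta_i$ is
$$\frac1{\Delta_i}-\frac{\Delta_i}2\Big[\frac{b-a}{\sigma_i\sigma_{i+1}}+\sum_{j\ne i,i+1}\sum_\pm\frac1{(\sigma_i\pm\sigma_j)(\sigma_{i+1}\pm\sigma_j)}\Big].$$
The drift of $\Delta_a$ is
$$\frac{b-a}{2\Delta_a}-\sum_{j<a}\frac{\Delta_a}{(\sigma_j-\sigma_a)(\sigma_j+\sigma_a)}.$$
Each denominator in a subtracted term is a product of two sums of gaps. Thus the drift of each gap is nondecreasing in all the other gaps.

The drifts are locally Lipschitz, so two solutions can be driven by the same Brownian motions. After the common noise is subtracted, Kamke's comparison theorem for cooperative differential equations [23] shows that initially ordered gap vectors remain ordered.

Start $\tilde\sigma$ at $\epsilon(a,\dots,1)$, and start $\sigma$ at this vector plus the ordered singular values of $\Theta$. At time $1$ we have $\sigma_1\pm\sigma_i\ge\tilde\sigma_1\pm\tilde\sigma_i$, and so $\sigma_1^2-\sigma_i^2\ge\tilde\sigma_1^2-\tilde\sigma_i^2$. Average over $i$ and let $\epsilon\to0$. ∎

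**Proposition 2.** For each $\delta>0$ there is a $C$ with the following property. For all $2\le a\le b$ there is a $t_1$ such that
$$\Pr(\|Z\|>t_1)\le\delta,\qquad\Pr(\|\Theta+Z\|\le t_1)\le\delta$$
for every $\Theta$ with zero corner and $\|\Theta\|_F^2\ge C\,ab/\gamma$.

*Proof.* Take $t_1^2=(\sqrt a+\sqrt b)^2+xb/\gamma$, with $x$ a large constant. The first bound follows from Anderson's inequality and (1).

Deleting either the first row or the first column keeps at least half of $\|\Theta\|_F^2$. If the result is square, also delete its row of smallest norm. After a possible transposition, this leaves an $a'\times b'$ submatrix $\Theta'+G'$ of $\Theta+Z$, with $G'$ standard Gaussian and
$$a'<b',\qquad a'\in\{a-1,a\},\qquad b'\in\{b-1,b\},\qquad\|\Theta'\|_F^2\ge\|\Theta\|_F^2/4.$$
We have $\|G'\|_F^2/a'=b'+O_P(\sqrt{b/a})$ and $(\sqrt{a'}+\sqrt{b'})^2=(\sqrt a+\sqrt b)^2+O(\sqrt{b/a})$. Since $\sqrt{b/a}\le b/\gamma$, Lemma 3 and (1) give
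$$\Lambda(\Theta'+G')\ge(\sqrt a+\sqrt b)^2-b'-O_P(b/\gamma).$$
Moreover, $\|\Theta'+G'\|_F^2=a'b'+\|\Theta'\|_F^2+O_P(\|\Theta'\|_F+\sqrt{ab})$. Therefore
$$\|\Theta+Z\|^2\ge(\sqrt a+\sqrt b)^2+\frac{\|\Theta'\|_F^2-O_P(\|\Theta'\|_F)}{a'}-O_P(b/\gamma),$$
uniformly in $a,b,\Theta$. For large $C$, this exceeds $t_1^2$ with probability at least $1-\delta$. ∎

### 6.4 Proof of Theorem 1

Choose orthonormal bases $(e_i)$ and $(e_j')$ for the two uniform marginals, each starting with the constant function $1$. Let $\Phi(x,y)$ be the matrix $(e_i(x)e_j'(y))$ with its corner set to zero. It has $n=ab$ entries and satisfies $\|\Phi\|_F^2\le n$. Put
$$\xi_l=\Phi(z_l')-\Phi(z_l),\qquad\Xi=\frac1{\sqrt{2m}}\sum_{l=1}^m\xi_l,\qquad\Theta=\mathbf E\,\Xi=\sqrt{m/2}\;\mathbf E_u[h\Phi].$$
Swapping gives a matrix $\Xi^*$, in which the $\xi_l$ carry independent random signs.

Write $k_\phi(x,x')=\sum_{i,i'}(A^2)_{ii'}e_i(x)e_{i'}(x')$ with $A$ positive semidefinite, and define $B$ from $k_\psi$ in the same way. Then $\mathcal F_\phi=\{\sum_i(Av)_ie_i:|v|\le1\}$, and so
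$$\hat J_{\rm op}=\sqrt{2/m}\,\|A\Xi B\|,\qquad\hat J_{\rm HS}=\sqrt{2/m}\,\|A\Xi B\|_F.$$
We omit the common factor $\sqrt{2/m}$ from statistics and critical values.

**Lemma 4.** For each $\epsilon>0$, the following hold whenever $n^{7/4}/\sqrt m+n\|h\|_2$ is small enough in terms of $\epsilon$ alone.

1. The laws of $\Xi$ and $\Theta+Z$ differ by at most $\epsilon$ on convex sets.
2. With probability at least $1-\epsilon$, the conditional law of $\Xi^*$ and the law of $Z$ differ by at most $\epsilon$ on convex sets.

*Proof.* View the matrices as vectors in $\mathbb R^{n-1}$. We have $|\xi_l|\le2\sqrt n$, $|\mathbf E\xi_l|\le\|h\|_2$ and
$$\tfrac12\mathbf E[\xi_l\xi_l^\top]=I+\tfrac12\mathbf E_u[h\Phi\Phi^\top].$$
Thus the covariance of $\Xi$ is within $n\|h\|_2$ of $I$ in Frobenius norm. The conditional covariance of $\Xi^*$ is $(2m)^{-1}\sum\xi_l\xi_l^\top$. Its expected distance from $I$ is at most $n\|h\|_2+2n/\sqrt m$.

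When either covariance is within $1/2$ of $I$, the error in Bentkus's theorem is at most $Cn^{1/4}m(n/m)^{3/2}=Cn^{7/4}/\sqrt m$. The Gaussian comparison bound and Markov's inequality finish the proof. ∎

**Part 1.** We may assume $\alpha+\delta<1$. Put $\epsilon=\delta/4$, and let $t_0\ge0$ be the smallest number with
$$\Pr(\|AZB\|>t_0)\le\alpha+\epsilon.$$
Take $\Theta$ from Proposition 1, with threshold $t_0$ and tolerance $\epsilon$, and set
$$h=\sqrt{2/m}\sum_{i,j}\Theta_{ij}\,e_i\otimes e_j'.\tag{6}$$
Then $\|h\|_2\asymp\rho\le\sqrt{n/m}$ and $\|h\|_\infty\le\sqrt n\|h\|_2$. For $m\ge Cn^{7/2}$, it follows that $q$ is a distribution and that Lemma 4 applies. The marginals of $q$ are uniform, because the first row and column of $\Theta$ vanish.

Acceptance regions are convex. By Lemma 4(1) with $h=0$, every fixed critical value of level $\alpha$ is at least $t_0$. By Lemma 4(2), the swap quantile is at least $t_0$ with probability at least $1-\epsilon$ under the alternative. In both cases the power is at most
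$$\epsilon+\Pr(\|A\Xi B\|>t_0)\le2\epsilon+\Pr(\|A(\Theta+Z)B\|>t_0)\le\alpha+4\epsilon.$$

**Part 2.** Here $A$ and $B$ are multiples of the identity, so we take them equal to $I$. We have $\|\Theta\|_F^2=m\|h\|_2^2/2$, but we use only
$$\|\Theta\|_F^2\ge m\|h\|_2^2/4.\tag{7}$$

By Markov's inequality, the swap quantile is always at most $\sqrt{2n/\alpha}$. Also $\mathbf E\|\Xi-\Theta\|_F^2\le n$. If $\|\Theta\|_F^2>C_1an$, then $\|\Theta\|>\sqrt{C_1n}$. For a large constant $C_1$, the power is then at least $1-\delta$.

Otherwise, (7) and $a\le\sqrt n$ give $n\|h\|_2\le2\sqrt{C_1}\,n^{7/4}/\sqrt m$. Apply Lemma 4 and Proposition 2 with tolerance $\epsilon=\min(\alpha,\delta)/4$. The swap quantile is at most $t_1$ with probability at least $1-\epsilon$, and $\|\Xi\|>t_1$ with probability at least $1-2\epsilon$. The power is again at least $1-\delta$.

**Part 3.** Repeat the argument of Part 2, replacing Proposition 2 by the estimate
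$$\|\Theta+Z\|_F^2=n-1+\|\Theta\|_F^2+O_P(\|\Theta\|_F+\sqrt n).\qquad∎$$

### 6.5 Proof of Theorem 2

Use the real Fourier bases, in which $A$ and $B$ are diagonal. On a product of symmetric frequency sets with $n$ elements we still have $\|\Phi\|_F^2\le n$. Lemma 4 therefore applies to the corresponding block of $\Xi$.

Let $N=\lceil m^{1/(2s+\kappa)}\rceil$. Since $d/2\le\kappa\le2d/3$ and $s\ge2d$,
$$N^d=O(m^{2/9}),\qquad N^\kappa=O(m^{1/7}),\qquad N^\kappa/m\asymp\rho_m^2\le m^{-6/7}.$$

**Part 1.** If $\omega=0$, the statistic vanishes and the test never rejects. Otherwise normalise $\omega=1$. Let $A_0,B_0$ be $A,B$ with the entries outside $F,F'$ set to zero. Assume $\alpha+\delta<1$, put $\epsilon=\delta/8$, and define $t_0$ as in Section 6.4, using $\|A_0ZB_0\|$.

The maximum defining $\omega$ is attained in $F\times F'$. Hence $\|A_0ZB_0\|$ is at least the absolute value of a standard Gaussian, and $t_0$ is bounded below by a positive constant. Put $t_-=t_0-m^{-1/4}$. In dimension at most $m^{1/4}$, dilating a standard Gaussian by $1+O(m^{-1/4})$ changes its law by $O(m^{-1/8})$ in total variation. Thus, for large $m$,
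$$\Pr(\|A_0ZB_0\|>t_-)\le\alpha+2\epsilon.$$

Consider the rows and columns whose frequencies are nonzero and have sup-norm at most $N$. They form an $a\times b$ block with $a\le b$, $a\asymp N^{d_1}$ and $b\asymp N^{d_2}$. Hence $ab/\gamma\asymp N^\kappa$. Add independent $N(0,c_0/\gamma)$ entries to this block of $Z$. By Lemma 1, the last probability rises by at most $Cc_0$.

For small $c_0$, the averaging argument of Proposition 1 now gives a fixed $\Theta$, supported on the block, with
$$\|\Theta\|_F^2\asymp c_0N^\kappa,\qquad\Pr(\|A_0(\Theta+Z)B_0\|>t_-)\le\alpha+3\epsilon.$$
The implied constants do not depend on $c_0$.

Define $h$ by (6). Its squared Sobolev norm is at most $Cc_0N^{2s+\kappa}/m$, which is at most $1$ for small $c_0$. Also $\|h\|_2\asymp\rho_m$ and $\|h\|_\infty=O(N^{d/2}\rho_m)\to0$. So $q$ is an admissible alternative with uniform marginals. Lemma 4 applies on $F\times F'$, because $m^{7/16-1/2}+m^{1/4}\rho_m\to0$.

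It remains to restore the discarded frequencies. For every sample, swapped or not, $\|A\Xi B\|\ge\|A_0\Xi B_0\|$. As in Section 6.4, the critical value is therefore at least $t_0$ with probability at least $1-\epsilon$. Each entry of $\Xi$ has variance at most $4$, so the effective rank condition gives
$$\mathbf E\|A\Xi B-A_0\Xi B_0\|_F^2\le\frac{4+\|\Theta\|_F^2}{m}=O(m^{-6/7}).$$
For large $m$, this remainder exceeds $m^{-1/4}$ in norm with probability at most $\epsilon$. The power is thus at most
$$2\epsilon+\Pr(\|A_0\Xi B_0\|>t_-)\le\alpha+6\epsilon.$$

**Parts 2 and 3.** Take the Dirichlet kernels, whose Fourier coefficients are $1$ at frequencies of sup-norm at most $N$ and $0$ elsewhere. Then $n=O(m^{2/9})$. So for large $m$, the effective rank is at most $m^{1/4}$ and $m\ge Cn^{7/2}$.

A function in $\mathcal S_s$ has squared norm at most $N^{-2s}\le\rho_m^2$ outside these frequencies. Hence (7) holds once $\|h\|_2\ge\sqrt2\,\rho_m$. Since $m\rho_m^2\asymp N^\kappa\asymp ab/\gamma$, the proof of Theorem 1(2) applies. With $\kappa=d/2$ in the definitions of $N$ and $\rho_m$, the proof of Theorem 1(3) applies in the same way. ∎
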